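# Tight Bounds for Distributed Convex Optimization with Bidirectional Communication Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds for compressed optimization usually concern unbiased or contractive compressors, so they leave open whether other codes can do better. We allow arbitrary interactive codes in both directions and count bits. The task is to minimize the average of $n$ convex functions on $\mathbb R^d$ to inverse-polynomial accuracy.

We prove that this takes $\tilde\Omega(d^{7/5})$ bits per worker, even when $n$ is an arbitrarily large polynomial in $d$. The bound holds for every algorithm whose query points are determined by the messages, even on smooth and strongly convex functions. On Lipschitz functions it holds for the downlink alone, for every algorithm that averages at most $d/200$ gradient queries per worker. The previous bound for many workers was $\tilde\Omega(d)$.

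The exponent is optimal. With polynomially many workers, our algorithm uses $\tilde O(d^{7/5})$ downlink bits, $\tilde O(d)$ uplink bits and $\tilde O(\sqrt d)$ queries per worker, whatever the condition number. The dominant cost is thus the description of the query points.

## 1 Introduction

In distributed optimization, a server tells the workers where to evaluate their gradients, and the workers report the results. Both kinds of message can be compressed.

He, Huang, Chen, Yin and Yuan [1] determined, up to logarithmic factors, the round complexity of zero-respecting algorithms with unbiased or contractive compressors. With random sparsification and exact gradients, their rate amounts to about $d\sqrt\kappa$ numbers per worker for condition number $\kappa$. They concluded that further progress requires compressors with a new property.

To learn what *any* compressor can achieve, one must count bits, as proposed by Tsitsiklis and Luo [2]. For many workers and ill-conditioned problems, the known cost per worker lay between $\tilde\Omega(d)$, the cost of one vector, and $\tilde O(d^2)$, the cost of a cutting-plane method. This leaves two questions.

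- *Can a suitable code reduce an entire run to a few vectors per worker, as is possible for least squares?*
- *If not, what is the optimal cost, and which direction of communication causes it?*

**Table 1.** Average cost per worker when $n$ and $1/\epsilon$ are large polynomials in $d$.

| Method | Functions | Bits | Gradient queries |
|---|---|---|---|
| Lower bound [2, 3] | convex | $\tilde\Omega(d)$ | — |
| **Lower bound (Theorem 1)**† | convex | $\tilde\Omega(d^{7/5})$ | — |
| NEOLITHIC [1] | smooth, strongly convex | $\tilde O(d\sqrt\kappa)$ | $\tilde O(\sqrt\kappa)$ or more |
| Cutting plane [2] | convex | $\tilde O(d^2)$ | $\tilde O(d)$ |
| Interior point [5] | explicit linear programs | $\tilde O(d^{3/2})$ | — |
| **BRONZE (Theorem 2)** | convex | $\tilde O(d^{7/5})$ | $\tilde O(\sqrt d)$ |

† For the algorithm classes of Definition 1.

### 1.1 Main Results

- We prove a lower bound of $\tilde\Omega(d^{7/5})$ bits per worker. It assumes nothing about the code, and no zero-respecting or linear-span property. It allows shared randomness, partial participation and a different message for each worker.
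- We show that the bound is tight by giving an algorithm, **BRONZE** (**B**idi**R**ectional c**O**mpressio**N** with la**Z**y r**E**fresh), that attains it for general convex sums.
- Together, these results separate the two directions by a factor of $d^{2/5}$. A few gradients per worker suffice on the uplink, while the downlink must carry about $d^{2/5}$ vectors.

The lower bound does not cover workers that know their functions explicitly or that average more than $d/200$ self-chosen queries. The upper bound assumes exact oracles.

### 1.2 Related Work

**Communication compression.** The bounds of [1] take the worst compressor in a class, in unbounded dimension. Bidirectional compression has been studied for particular codes, recently in [6]. Work on quantized oracles [7, 8] charges for the answers and treats query points as free.

**Bit complexity.** Alistarh and Korhonen [3] proved a $\tilde\Omega(nd)$ bound on total communication. The $\Omega(d^2)$ bound of Vempala, Wang and Woodruff [4] for exact linear systems does not grow with $n$. The closest work is by Ghadiri et al. [5], who obtain $\tilde O(nd+d^2)$ bits for least squares and $\tilde O(nd^{3/2}+d^2)$ for well-conditioned linear programs.

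**Lower-bound techniques.** We combine three earlier ideas. The first is Nemirovski's chain [9], shielded by the wall function of Bubeck, Jiang, Lee, Li and Sidford [10]. The second is to spread a chain over the terms of a sum, as in [11]. The third is the orthogonal vector game of Marsden, Sharan, Sidford and Valiant [12], which was devised for memory lower bounds and underlies our Lemma 4.

**Algorithmic techniques.** We use constraint sampling [13], variance reduction by tangents [14] and acceleration with a ball oracle [15]. We also use the stability of Steiner points of nested sets [16], the entropic barrier [17], and the estimates of E. Milman [18] and of Bizeul and Klartag [19].

## 2 Problem and Assumptions

Worker $i$ holds a function $f_i$, and the server must solve

$$\min_{x\in\mathbb R^d}\ f(x)=\frac1n\sum_{i=1}^n f_i(x).$$

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B=\{x:\|x\|\le2\}$ and $f^\star=\min f$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\lambda=\ln(nd/\epsilon)$. "Polylog" means $\lambda^{O(1)}$ and "poly" means $(d\lambda)^{O(1)}$. We assume $d\ge3$ and $\epsilon<1$.

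### 2.1 Problem Setup

**Function class.** In the class $\mathcal F$, each $f_i:\mathbb R^d\to\mathbb R$ is convex and has subgradients of norm at most 1 on $\mathbb B$. Also, $f$ has a minimizer $x^\star$ with $\|x^\star\|\le1$. In the subclass $\mathcal F_{\rm sc}$, each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $L,1/\mu\le nd^6$.

**Gradient oracle class.** A query at $x$ returns $f_i(x)$ and a subgradient. Algorithms must work for every such oracle. Our lower bounds carry over to stochastic oracles, which include exact ones.

**Compressor class.** A message is any nonempty bit string. It may depend on everything its sender has seen and on shared randomness. Time stamps, if used, are part of the message.

**Algorithm class.** The server repeatedly picks a worker and sends it a message. That worker makes some queries and replies. In the end the server outputs a point $\hat x$. Computation is unrestricted.

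**Definition 1 (Algorithm classes).** An algorithm is in $\mathcal A_{\rm few}$ if it makes at most $nd/200$ queries in total. It is in $\mathcal A_{\rm srv}$ if each worker's query points are determined by the shared randomness and the messages that this worker has exchanged.

The first class allows arbitrary local steps. The second contains NEOLITHIC, compressed gradient and error-feedback methods without local steps, and cutting-plane methods.

### 2.2 Complexity Metric

An algorithm *solves* a class if $f(\hat x)\le f^\star+\epsilon$ with probability at least $2/3$ on every instance. We let $\mathsf{Down}$ and $\mathsf{Up}$ be the worst-case numbers of bits sent from and to the server, divided by $n$.

## 3 Lower Bounds

**Theorem 1.** Let $d$ be sufficiently large, $n\ge1$ and $\epsilon\le1/(10nd^4)$. Let $A$ make at most $N$ queries in total, where $\Lambda:=\ln(nNd)\le\sqrt d$. Then the following hold (proof in Appendix A).

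- **Few queries:** If $A\in\mathcal A_{\rm few}$ solves $\mathcal F$, then $\mathsf{Down}=\Omega(d^{7/5}/\Lambda^{2/5})$.
- **Server-driven queries:** If $A\in\mathcal A_{\rm srv}$ solves $\mathcal F_{\rm sc}$, then $\mathsf{Down}+\mathsf{Up}=\Omega(d^{7/5}/\Lambda^{2/5})$.

**Origin of the exponent.** The hard instance hides $k$ links of a chain among the workers. To find the next link, the server must steer many workers along a new direction of an unknown subspace. Each direction costs $\Omega(d)$ bits per worker.

The earlier directions correlate with the new one by about $\sqrt{k/d}$, so the links need slack $\gamma\approx\sqrt{k/d}$. The chain stays hidden as long as $k^2\gamma\lesssim\sqrt d$. This gives $k\approx d^{2/5}$.

**Consequence for synchronous algorithms.** Suppose that each worker makes one query and receives $b$ bits per round. Then solving $\mathcal F$ takes $\tilde\Omega(\min\{d,\ d^{7/5}/b\})$ rounds, even with an unlimited uplink.

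## 4 BRONZE: A Nearly Optimal Algorithm

Near a given point, most workers can be represented by a small random sample. The others are so few that the server can afford to query them polynomially often. The main task is to identify these exceptional workers cheaply.

### 4.1 Frames and Compressed Tests

We use parameters $\zeta=1/\text{poly}$, $H=\text{poly}$ and $W=d\cdot\text{polylog}$, fixed in Appendix B. Given a Euclidean norm $|\cdot|$, let $Z$ be its standard Gaussian vector and $B(y,r)$ its balls. Let $\sigma_E$ be the support function of $E$ in its inner product. The *width* and the *Steiner point* of a compact convex set $E$ are

$$w(E)=\mathbb E\,\sigma_E(Z),\qquad s(E)=\mathbb E[\sigma_E(Z)Z]=\mathbb E\,\nabla\sigma_E(Z)\in E .$$

**Definition 2 (Frame).** A frame at level $\Gamma$ consists of a point $c$, a Euclidean norm $|\cdot|$, convex bodies $P\subseteq Q\subseteq\mathbb B$, and a tangent $l_i$ of each $f_i$ at a point of $\mathbb B$. With $g_i=f_i-l_i\ge0$, we require:

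- **(F1)** $f(c)\le f^\star+\Gamma$.
- **(F2)** At every $x\in Q$, at most $\zeta n$ workers have $g_i(x)>H\Gamma$.
- **(F3)** $\mathbb P(c+4Z\notin Q)\le\zeta$.
- **(F4)** $P$ contains $x^\star$ and $\{x:\|x-c\|\le\Gamma^2\}$, and $w(P)\le W$.

The workers never learn the norm. For each frame, the server instead sends every worker $\Theta(\lambda)$ independent matrices $\Xi$. Each has $m=\Theta(d^{2/5}+\lambda)$ independent columns distributed as $Z$. All workers start unflagged.

> **Algorithm 1: TEST$(y,\bar y)$.** The workers know $\bar y$, and $|y-\bar y|\le d^{1/5}$.
>
> Write $y-\bar y=re$ with $r\ge0$ and $|e|=1$. For each unflagged worker $i$ and each of its matrices $\Xi$:
> 1. The server forms the vector $q\in\mathbb R^m$ of inner products of the columns with $e$, and draws $\xi\sim\mathcal N(0,1)$.
> 2. It sends a unit vector $a\in\mathbb R^m$ with $q^\top a=r+\xi$, chosen as a function of $(q,r+\xi)$. If there is none, it flags $i$.
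> 3. The worker forms $Y=\bar y+\Xi a$. It is flagged if $Y\notin\mathbb B$ or $g_i(Y)>H\Gamma$.

**Lemma 1 (Test property).** Given a frame, run $J$ adaptively chosen tests at points of $\frac34Q+\frac14c$, where $J$ is at most poly. With high probability, after each test every unflagged worker has $g_i\le H\Gamma$ on $B(y,1)$. The expected number of flagged workers is $O(J^2\lambda\zeta n)$. (Proof in Appendix B.2.)

After a test, let $S$ be the flagged set and $\mathcal R$ a fresh sample of poly many uniform indices. The *local model* is the convex function

$$F=\frac1n\sum_i l_i+\frac1n\sum_{i\in S}g_i+\frac1{|\mathcal R|}\sum_{i\in\mathcal R,\ i\notin S}g_i .\tag{1}$$

Evaluating $F$ involves only the workers in $S\cup\mathcal R$.

### 4.2 The Descent Procedure

This procedure minimizes $h=\beta f+\phi$ over a convex body $\mathcal D\subseteq\frac34P+\frac14c$ containing $c$. Section 4.3 specifies $\beta,\phi,\mathcal D$ and a number $V=\tilde O(d)$. Let $\delta_0$ be a small absolute constant, $\tau=1/(10\sqrt d)$ and $\delta_1=\tau\delta_0/4$.

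> **Algorithm 2: DESCENT.** Set $x=c$, and compute $u\in[h(c),h(c)+1]$.
>
> For $\Delta=5V,\ 5V/2,\ 5V/4,\dots$, as long as $\Delta\ge\delta_0$, set $E=\mathcal D$ and repeat the following until $E$ has negligible volume.
> 1. Find $z\in E$ with $|z-s(E)|\le1$. Set $y=(1-\tau)x+\tau z$ and run TEST at $y$.
> 2. Find a convex $\hat h\le h$ on $\mathcal D$ and a point $x^+\in\mathcal D\cap B(y,\frac12)$ with $h(x^+)\le\nu+\delta_1$, where $\nu=\min_{\mathcal D\cap B(y,1/2)}\hat h$.
> 3. If $\nu\le u-\tau\Delta/2$, *accept*: set $x\leftarrow x^+$ and $u\leftarrow\nu+\delta_1$.
> 4. Otherwise *reject*: set $E\leftarrow\{z'\in E:\hat h((1-\tau)x+\tau z')\le u-\tau\Delta/2\}$.
>
> Return $x$.

**Lazy refresh.** A *refresh* sends the current pair $(\bar x,\bar z)=(x,z)$ to every worker. After $j$ further acceptances, TEST uses the prediction

$$\bar y=(1-\tau)^{j+1}\bar x+\big(1-(1-\tau)^{j+1}\big)\bar z .$$

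The server refreshes before the first test for each $\Delta$. It also refreshes before any test at which $j\ge d^{1/10}$ or $|z-\bar z|>d^{3/5}$.

### 4.3 Multi-Stage BRONZE

The entropic barrier of a convex body $Q'$ is

$$\phi(x)=\sup_\vartheta\Big\{\vartheta^\top x-\ln\int_{Q'}e^{\vartheta^\top y}dy\Big\}.$$

Below, $K=\text{poly}$ and $\chi=\text{polylog}$.

> **Algorithm 3: BRONZE.** Start with $\Gamma=1$, $c=0$, $P=Q=\mathbb B$, $|x|=\chi\sqrt d\,\|x\|$ and tangents at 0. While $\Gamma>\epsilon$:
> 1. Send new matrices and $c$ to the workers, and run TEST$(c,c)$. Let $\mathcal K=\{x\in B(c,1):F(x)\le F(c)+\Gamma\}$.
> 2. Find $b\in\mathcal K$ with $b-(\mathcal K-b)/(2d^2)\subseteq\mathcal K$. Collect a tangent $l_i'$ at $b$ from every worker, and put $g_i'=f_i-l_i'$.
> 3. Draw poly many uniform indices $\mathcal R'$. Set $Q'=\{x\in\mathbb B:\frac1{|\mathcal R'|}\sum_{i\in\mathcal R'}g_i'(x)\le K\Gamma\}$.
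> 4. Let $\phi$ be the entropic barrier of $Q'$. Put $V=d\ln(8/\Gamma^2)$, $\beta=8V/\Gamma$ and $\mathcal D=\frac34(P\cap Q')+\frac14c$. Let $c'$ be the output of DESCENT.
> 5. Compute estimates $\tilde\vartheta$ of $\nabla\phi(c')$ and $\tilde\Sigma$ of $\nabla^2\phi(c')^{-1}$. Set $P'=\{x\in Q':\tilde\vartheta^\top(x-c')\ge-9V\}$ and $|x|'=\chi\|\tilde\Sigma^{-1/2}x\|$.
> 6. Replace the frame by the primed objects and halve $\Gamma$.
>
> Return $c$.

## 5 Convergence Analysis

**Theorem 2.** BRONZE belongs to $\mathcal A_{\rm srv}$ and solves $\mathcal F$ with

$$\mathsf{Down}=\tilde O(d^{7/5})+\frac{\rm poly}n,\qquad \mathsf{Up}=\tilde O(d)+\frac{\rm poly}n,$$

using $\tilde O(n\sqrt d)+\rm poly$ queries in total (proof in Appendix B).

For large $n$ and $d$, this query count also places BRONZE in $\mathcal A_{\rm few}$. The two theorems therefore give the following.

**Corollary 1 (Tightness).** There is an absolute constant $C$ with this property. If $n\ge d^C$, $\epsilon\le1/(10nd^4)$, and $n$ and $1/\epsilon$ are polynomial in $d$, then the optimal number of bits per worker for solving $\mathcal F$ is $\tilde\Theta(d^{7/5})$, both in $\mathcal A_{\rm few}$ and in $\mathcal A_{\rm srv}$.

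**Remark 1 (Rounds and load).** BRONZE contacts all workers $\tilde O(\sqrt d)$ times. Between these contacts it has polynomially many exchanges with a small fraction of them. Theorem 2 thus bounds the average load, and a few workers carry more.

## 6 Conclusion

With many workers, black-box convex optimization to high accuracy costs $\tilde\Theta(d^{7/5})$ bits per worker in both of our algorithm classes. No new compressor property can lower this exponent.

Two questions remain open. The first is whether a superlinear lower bound holds when workers know their functions explicitly. The second is how the optimal cost interacts with sample complexity when gradients are noisy.

## Appendix A. Lower Bounds

We prove Theorem 1 with a random instance, so we may fix the algorithm's randomness. We stop the algorithm whenever it would exceed its query or bit budget.

### Step 1. The functions

Let $p=\lfloor d/2\rfloor$ and write $x=(u,w)\in\mathbb R^p\times\mathbb R^p$, ignoring any leftover coordinate. Put $\theta=6\sqrt{\Lambda/d}$. Let $k$ be the largest integer with $96\theta^2(k+1)^{5/2}\le1$, and set

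$$\gamma=4\theta\sqrt k,\qquad t=6\gamma(k+1).$$

Then $k=\Theta((d/\Lambda)^{2/5})=\Omega(d^{1/5})$, $k+1\le\sqrt d$ and $d^{-1/2}\le\theta\le\gamma\le1$.

Draw three independent objects:

- a $p\times p$ standard Gaussian matrix $M$;
- uniformly random orthonormal vectors $v_1,\dots,v_{k+1}\in\mathbb R^p$;
- independent uniform worker indices $I_1,\dots,I_k$.

For $1\le j\le k+1$, let $\rho_j(u)$ be the distance from $u$ to $\operatorname{span}(v_1,\dots,v_j)$. Define

$$
\begin{aligned}
C_j&=\{a:\|a\|\le1,\ |\langle a,v_l\rangle|\le2\theta\text{ for all }l\le j\},\\
W_j(u)&=\max_{a\in C_j}\big\{\langle a,u\rangle-\tfrac12\|a\|^2\big\},\\
h_j(x)&=\max\big\{0,\ t-\langle v_1,u\rangle,\ 8\|w-Mu\|_\infty,\ 4\gamma\,(W_j(u)-\tfrac12)\big\},\\
\ell_l(x)&=\langle v_l-v_{l+1},u\rangle-6\gamma\qquad(1\le l\le k).
\end{aligned}
$$

Let $f_i^{(j)}$ be the maximum of $h_j$ and the links $\ell_l$ with $l<j$ and $I_l=i$. Worker $i$ receives $f_i=f_i^{(k+1)}$. This is a maximum of fewer than $2d$ differentiable convex pieces, each involving at most one row of $M$. The oracle returns the value and gradient of the first maximal piece in a fixed order.

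Taking $a$ orthogonal to $v_1,\dots,v_j$ shows that $W_j\ge\rho_j-\frac12$. Averaging the last two entries of $h_j$ then gives

$$h_j(x)\ge4\|w-Mu\|_\infty+2\gamma(\rho_j(u)-1).\tag{2}$$

Let $u^\star=t\sum_lv_l$ and $x^\star=(u^\star,Mu^\star)$. Then $W_{k+1}(u^\star)\le2\theta t(k+1)\le\frac12$. Hence every $f_i$ vanishes at $x^\star$, and $f^\star=0$.

*Normalization.* Suppose $\|M\|\le3\sqrt p$. Then all pieces are $d$-Lipschitz and $\|x^\star\|\le d^2$.

For the second part of the theorem, average $f_i$ over balls of radius $r_0=1/(10nd^2)$ and add $\|x\|^2/(20nd^5)$. This only increases the function, and it raises the value at $x^\star$ by at most $0.15/(nd)$. The new minimizer has norm at most $2d^2$. The new gradient is $O(d^2/r_0)$-Lipschitz.

In the two cases, the functions $x\mapsto f_i(2d^2x)/(4d^3)$ belong to $\mathcal F$ and $\mathcal F_{\rm sc}$, respectively. In both, an $\epsilon$-solution gives a point with

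$$f(\hat x)\le1/(nd)\tag{3}$$

for the original unsmoothed function. We continue in the original scale.

### Step 2. A staged run

We define an auxiliary run with stages $j=1,\dots,k+1$. In stage $j\le k$, call a query $(u,w)$ *alert* if

$$\langle v_j,u\rangle\ge\gamma(1+\rho_j(u))+4\|w-Mu\|_\infty .\tag{4}$$

In stage $j$, queries of worker $i$ are answered from $f_i^{(j)}$, modified as above in the smooth case. The exception is an alert query by worker $I_j$. That query is answered from $f_{I_j}^{(j+1)}$, and it ends the stage.

Let $U_{ij}$ be the span of $v_1,\dots,v_{j-1}$ and the $u$-parts of worker $i$'s first alert queries in the stages before $j$. Let $\mathcal G$ be the event that all of the following hold.

- **(G1)** $\|M\|\le3\sqrt p$.
- **(G2)** Every point queried or output in stage $j$ has $|\langle v_l,u\rangle|\le\theta\rho_j(u)$ for all $l>j$.
- **(G3)** For every worker $i$ and every stage $j\le k$ that is reached, the projection of $v_j$ onto $U_{ij}$ has norm at most $\theta\sqrt k$.

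When a point is chosen in stage $j$, each later $v_l$ is conditionally uniform on the unit sphere orthogonal to $v_1,\dots,v_j$. Its inner product with a given unit vector exceeds $\theta$ in absolute value with probability at most $2e^{-6\Lambda}$.

Likewise, $U_{ij}$ is fixed before $v_j$ is used. We apply the same bound to the at most $k$ vectors that extend $v_1,\dots,v_{j-1}$ to an orthonormal basis of $U_{ij}$. A union bound and the standard estimate for $\|M\|$ give $\mathbb P(\mathcal G)=1-o(1)$.

**Lemma 2.** On $\mathcal G$, the staged run equals the true run. If (3) also holds, the run reaches stage $k+1$.

*Proof.* Consider a point $x=(u,w)$ chosen in stage $j\le k$. The maximizer in $W_j(u)$ is the projection $a(u)$ of $u$ onto $C_j$. By symmetry it lies in $\operatorname{span}(v_1,\dots,v_j,u)$. So (G2) gives $|\langle a(u),v_l\rangle|\le\theta$ for $l>j$.

Projections are 1-Lipschitz, so $a(u')\in C_{k+1}$ whenever $\|u'-u\|\le\theta$. Hence $h_j=h_{j+1}=\dots=h_{k+1}$ within distance $\theta$ of $x$.

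For $l>j$, (G2) and (2) give

$$\ell_l(x)\le2\theta\rho_j(u)-6\gamma\le h_j(x)-4\gamma .$$

If $x$ is not alert, then also

$$\ell_j(x)\le4\|w-Mu\|_\infty+2\gamma\rho_j(u)-5\gamma\le h_j(x)-3\gamma .$$

Since $2dr_0<3\gamma$, the omitted links stay inactive within distance $r_0$ of $x$. The two oracles therefore give the same answer, and the runs agree by induction.

Now suppose that the output is chosen in stage $j\le k$ and satisfies (3). Then every $f_i(\hat x)$ is at most $1/d\le\gamma/(k+1)$. Adding the constraints along the chain gives $\langle v_{k+1},\hat u\rangle\ge t-6\gamma k-\gamma=5\gamma$. But (2) gives $\rho_j(\hat u)\le2$, so (G2) bounds this inner product by $2\gamma$. This is a contradiction. ∎

### Step 3. Many workers must cover many directions

Call a sequence $(u_1,w_1),\dots,(u_m,w_m)$ *informative* if, for every $s$,

$$\sigma_s:=\operatorname{dist}\big(u_s,\operatorname{span}(u_1,\dots,u_{s-1})\big)>0\quad\text{and}\quad\|w_s-Mu_s\|_\infty\le\sigma_s/2 .$$

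Set $m=\lceil k/16\rceil$.

**Lemma 3.** With probability at least $1/6-o(1)$, at least $n/16$ workers have an informative subsequence of $m$ queries.

*Proof.* Call stage $j\le k$ *short* if it ends when at most $n/4$ distinct workers have made alert queries in it. Until it ends, the answers do not depend on $I_j$.

Imagine that the stage never ends, and list the workers in the order of their first alert queries. The stage is short only if $I_j$ is among the first $n/4$ of them. This has probability at most $1/4$. By Markov's inequality, more than $k/2$ stages are short with probability at most $1/2$.

The algorithm succeeds with probability at least $2/3-o(1)$. By Lemma 2, with probability at least $1/6-o(1)$, the event $\mathcal G$ holds, all $k$ stages end, and at least half are not short. There are then at least $nk/8$ pairs of a worker and a stage in which it is alert. So at least $n/16$ workers are alert in at least $k/16$ stages.

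Take such a worker $i$ and its first alert query $(u,w)$ in stage $j$. Put $\alpha=\langle v_j,u\rangle>0$. Let $u_0$ be the part of $u$ orthogonal to $v_1,\dots,v_{j-1}$. By (4), $\|u_0\|\le\alpha+\rho_j(u)\le2\alpha/\gamma$. Thus (G3) yields

$$\alpha=\langle v_j,u_0\rangle\le\theta\sqrt k\,\|u_0\|+\operatorname{dist}(u,U_{ij})\le\frac\alpha2+\operatorname{dist}(u,U_{ij}).$$

Using (4) again, $\operatorname{dist}(u,U_{ij})\ge\alpha/2\ge2\|w-Mu\|_\infty$. The worker's first alert queries therefore form an informative sequence. ∎

### Step 4. Each direction costs $\Omega(d)$ bits

Let $B=mp/16$. In the first part of the theorem, call a worker *cheap* if it makes at most $p/2$ queries and receives at most $B$ bits. In the second part, call it cheap if it exchanges at most $B$ bits.

**Lemma 4.** The probability that some cheap worker has an informative subsequence of $m$ queries is $o(1)$.

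*Proof.* Condition on the vectors $v_l$ and the indices $I_l$.

In the first part, describe a cheap worker's run by the messages it receives and the identity of the piece returned at each query. There are at most $4^B(2d)^{p/2}\le2^{mp/4}$ descriptions, because $m=\Omega(d^{1/5})$. A description names a set $J$ of at most $p/2$ rows of $M$. The description and these rows determine all the worker's queries, since each answer can be computed from the query and the named piece.

In the second part, use the worker's transcript as the description, with $J=\emptyset$.

Now fix a description in advance and simulate the worker from it. Fix also a choice of $m$ of the simulated queries, and condition on the rows in $J$. The queries are then fixed, while the other rows remain independent standard Gaussians.

For such a row $M_r$, the variable $M_ru_s$ given $M_ru_1,\dots,M_ru_{s-1}$ is Gaussian with standard deviation $\sigma_s$. It falls in a prescribed interval of length $\sigma_s$ with probability below $1/2$. So the chosen queries are informative with probability at most $2^{-mp/2}$.

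A union bound over workers, descriptions and choices gives $nN^m2^{-mp/4}=o(1)$, since $\ln(nN)\le\sqrt d$. ∎

Suppose the relevant communication totals at most $nB/48$ bits. Then at most $n/48$ workers exceed $B$ bits. In $\mathcal A_{\rm few}$, at most $n/48$ workers make more than $p/2$ queries. In both cases fewer than $n/16$ workers fail to be cheap, which contradicts Lemmas 3 and 4.

The communication per worker therefore exceeds $B/48=\Omega(d^{7/5}/\Lambda^{2/5})$. This proves Theorem 1. ∎

## Appendix B. Upper Bounds

### B.1 Conventions and Tools

"With high probability" means with failure probability at most $(d\lambda)^{-C}$, for any desired constant $C$. Numbers exchanged with all workers carry $O(\lambda)$ bits. By Lipschitz continuity, this perturbs values by $\epsilon/\text{poly}$, for a polynomial of our choice. Numbers exchanged only with flagged or sampled workers carry poly many bits. We omit these rounding errors.

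We use the following published results.

**(T1) Convex programming [20].** Suppose convex sets are given by separation oracles and have inner and outer radii $2^{\pm\rm poly}$. With poly many calls, one can:

- minimize a convex function to error $2^{-\rm poly}$;
- find a point of a convex subset, or certify that its volume is $2^{-\rm poly}$ (we call this *negligible*);
- find a center $b$ as in step 2 of Algorithm 3.

**(T2) Sampling [21, 22].** With poly many calls, one can sample from a density proportional to $e^{\vartheta^\top x}$ on such a body, and estimate its log-normalizer to error $1/\text{poly}$. A convex function on a ball, whose values are known to error $\delta/d$, can be minimized to error $O(\delta)$. The number of evaluations is polynomial in $d$ and the logarithms of the scale parameters.

**(T3) Entropic barrier [17].** The barrier $\phi$ of $Q'$ and its conjugate are self-concordant. For $x$ in the interior and $\vartheta=\nabla\phi(x)$, the density $\pi\propto e^{\vartheta^\top y}\mathbf 1_{Q'}$ has mean $x$ and covariance $\Sigma=\nabla^2\phi(x)^{-1}$. In particular,

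$$\phi(x+v)\le\phi(x)+\vartheta^\top v+\|\Sigma^{-1/2}v\|^2\quad\text{if }\|\Sigma^{-1/2}v\|\le\tfrac12 .$$

**(T4) Log-concave vectors.** Let $X$ be isotropic and log-concave, with density $\pi$.

- We have $\sup\pi\le e^d\pi(0)$, and every halfspace through 0 has probability at least $1/e$ [23].
- The body $\mathcal Z$ with support function $(\mathbb E|v^\top X|^d)^{1/d}$ has radius $O(d)$ [23] and width $O(d\ln^2d)$ [18].
- For every gauge $N$, not necessarily symmetric, and a standard Gaussian $G$, we have $\mathbb EN(G)\le O(\ln^{O(1)}d)\,\mathbb EN(X)$ [19].

Throughout, set $R=3W$. By (F4), the $|\cdot|$-diameter of $P$ is at most $\sqrt{2\pi}\,W\le R$.

### B.2 Proof of Lemma 1

Fix $y$ and $\bar y$. The part of $\Xi$ orthogonal to $e$ is independent of $(q,\xi)$, and $a$ is a unit vector. So $Y$ can be coupled to equal $y+Z$ whenever $a$ exists. Such an $a$ exists if $\|q\|\ge|r+\xi|$, which fails with probability at most $\zeta$ by the choice of $m$.

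*Soundness.* Suppose the convex set $\{x\in\mathbb B:g_i(x)\le H\Gamma\}$ misses a point of $B(y,1)$. Its complement then contains a halfspace that $y+Z$ hits with probability above $0.15$. So the worker passes all repetitions with probability $e^{-\Omega(\lambda)}$, with as large a constant as we wish.

To handle adaptivity, consider the run in which worker $i$ is always declared to pass. Its test locations are independent of that worker's test randomness. It agrees with the true run until $i$ is flagged. A union bound over workers and tests proves the first claim.

*Number of flags.* By (F3) and convexity, $y+Z\in Q$ with probability at least $1-\zeta$. In particular, $B(y,1)\subseteq Q$.

Let $p_{ij}$ be the probability that worker $i$ would fail test $j$ with fresh randomness. By (F2), $\sum_ip_{ij}=O(\lambda\zeta n)$.

Condition on the previous test locations and flags. An unflagged worker's randomness then has its original law, conditioned on passing those tests. Its probability of failing test $j$ is at most $2\sum_{j'\le j}p_{ij'}$. Indeed, either this bound exceeds 1, or the conditioning event has probability at least $1/2$. Summing over $i$ and $j$ proves the second claim. ∎

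*Accuracy of the local model.* Put $\delta=\delta_1/(20\beta R)=\Gamma/\text{poly}$. The model (1) is unbiased. On $B(y,1)$, its sampled terms lie in $[0,H\Gamma]$ and are 2-Lipschitz for $\|\cdot\|$. Hoeffding's inequality on a net of size $e^{O(d\lambda)}$ shows that, with high probability,

$$|F-f|\le\delta\quad\text{on }B(y,1).\tag{5}$$

### B.3 Geometry of the Barrier

**Lemma 5.** Let $c'$ be interior to $Q'$, with $\vartheta$ and $\Sigma$ as in (T3). Use the norm $\|\Sigma^{-1/2}\cdot\|$. For $D\ge d$, let $\mathcal C_D=\{x\in Q':\vartheta^\top(x-c')\ge-D\}$. There is an absolute constant $C_1\ge1$ such that:

1. $\vartheta^\top(x-c')\le d$ for all $x\in Q'$.
2. $\mathcal C_D$ lies within distance $C_1D$ of $c'$ and has width $O(D\ln^2d)$.
3. If $\tilde\Sigma\preceq2\Sigma$, then $c'+4\tilde\Sigma^{1/2}G/\chi\in Q'$ with probability at least $1-\zeta$, for a suitable $\chi=\text{polylog}$.

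*Proof.* Change coordinates so that $c'=0$ and $\Sigma=I$. Part 1 is the bound $\sup\pi\le e^d\pi(0)$.

For part 2, convexity gives $\mathcal C_D\subseteq(D/d)\,\mathcal C_d$. Let $x\in\mathcal C_d$, so that $\pi(x)\ge e^{-2d}\sup\pi$. For a halfspace $T=\{y:v^\top y\ge0\}$, log-concavity gives

$$\pi\Big(\frac{x+T}2\Big)\ge2^{-d}\int_T\sqrt{\pi(x)\pi(y)}\,dy\ge(2e)^{-d}\pi(T)\ge e^{-3d}.$$

Thus $v^\top x\le2e^3(\mathbb E|v^\top X|^d)^{1/d}$ for every $v$. This means $\mathcal C_d\subseteq2e^3\mathcal Z$, and (T4) applies.

For part 3, let $N$ be the gauge of $Q'$. Since $\mathbb EN(X)\le1$, (T4) and Jensen's inequality give $\mathbb EN(\tilde\Sigma^{1/2}G)\le\text{polylog}$. The Lipschitz constant of a gauge is at most $\sqrt{2\pi}$ times its Gaussian mean. Gaussian concentration finishes the proof. ∎

*Computing with the barrier.* Suppose $Q'$ contains a $\|\cdot\|$-ball of radius $\Gamma^2/4$ about $x$. By part 1, $\|\nabla\phi(x)\|\le4d/\Gamma^2$. So (T2) solves the maximization defining $\phi(x)$ to error $1/\text{poly}$.

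This gives an affine minorant of $\phi$ that is tight at $x$ up to $\delta_1/4$. By self-concordance and sampling, it also gives estimates with

$$\|\Sigma^{1/2}(\tilde\vartheta-\vartheta)\|\le\frac1{2C_1},\qquad\frac12\Sigma\preceq\tilde\Sigma\preceq2\Sigma .\tag{6}$$

### B.4 The New Tangents and the Body $Q'$

Set $K=8000\lambda d^2R$ and $H=8K/\zeta$.

**Lemma 6.** Given a frame and (5) at $c$, the following hold with probability at least $1-1/(50\lambda)$. The body $Q'$ contains $x^\star$ and $\{x:\|x-c\|\le\Gamma^2\}$. Also, $Q'$ and the functions $g_i'$ satisfy (F2) at level $\Gamma/2$.

*Proof.* On $\mathcal K$ we have $f^\star\le f\le f^\star+3\Gamma$. The average $\bar l=\frac1n\sum_il_i'$ is a tangent of $f$ at $b$. Apply $\bar l\le f$ at $b-(x-b)/(2d^2)$ for $x\in\mathcal K$. This shows that $|\bar l-f^\star|\le6d^2\Gamma$ on $\mathcal K$.

Both $c$ and $c+(x^\star-c)/R$ belong to $\mathcal K$. Extrapolating the affine function $\bar l$ to $x^\star$, we find that $\frac1n\sum_ig_i'=f-\bar l$ is at most $20d^2R\Gamma$ at $c$ and at $x^\star$.

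By Markov's inequality, the sample averages at both points are at most $K\Gamma/2$, except with probability $1/(100\lambda)$. The $g_i'$ are 2-Lipschitz, so the first claim follows.

For $x\in Q'$, at most a fraction $4K/H=\zeta/2$ of the sample has $g_i'(x)>H\Gamma/4$. Apply Hoeffding's inequality to the events $g_i'>3H\Gamma/8$ on a $\Gamma$-net of $\mathbb B$. With $|\mathcal R'|=\Theta(d\lambda/\zeta^2)$, all their sample frequencies are accurate to $\zeta/2$ with high probability. By Lipschitz continuity, at most $\zeta n$ workers then have $g_i'(x)>H\Gamma/2$. ∎

Consequently, every point of $\mathcal D$ is the center of a $\|\cdot\|$-ball of radius $\Gamma^2/4$ inside $Q'$. By Jensen's inequality, $\phi$ at that point is at most minus the log-volume of the ball. Everywhere, $\phi\ge-\ln\operatorname{vol}\mathbb B$. Writing $h^\star=\min_{\mathcal D}h$, we obtain

$$\max_{\mathcal D}\phi-\min_{\mathcal D}\phi\le V,\qquad h(c)\le h^\star+9V.\tag{7}$$

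### B.5 Analysis of DESCENT

**Lemma 7.** With high probability, DESCENT returns $c'\in\mathcal D$ with $h(c')\le h^\star+2\delta_0$. It uses $\tilde O(\sqrt d)$ tests and $\tilde O(d^{2/5})$ refreshes, and $|y-\bar y|\le d^{1/5}$ in every test.

*Proof. Implementation.* For step 1, estimate $s(E)$ from poly many values of the support function, and project the estimate onto $E$.

For step 2, let $a$ be a tangent of $F$ at $x'\in\mathcal D\cap B(y,\frac12)$. By (5), the convex function $f-a$ is at most $\delta$ at $x'$, and at least $-\delta$ on $B(x',\frac12)$. Hence $f-a\ge-4R\delta$ on $\mathcal D$. Together with Section B.3, this gives an affine minorant of $h$ on $\mathcal D$ that is tight at $x'$ up to $\delta_1/2$.

Run the ellipsoid method on $\mathcal D\cap B(y,\frac12)$, cutting with these minorants. Let $\hat h$ be their maximum. Let $x^+$ be the queried point whose own minorant takes the smallest value there. Every feasible point that is cut off has $\hat h\ge h(x^+)-\delta_1/2$. After poly many steps, the usual volume argument gives $h(x^+)\le\nu+\delta_1$.

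*Progress.* We always have $h(x)\le u$. We claim that the loop for $\Delta$ starts with $u\le h^\star+2\Delta$ and ends with $u\le h^\star+\Delta$. The starting condition holds for the first loop by (7).

By convexity, every $z'\in\mathcal D$ with $h(z')\le u-\Delta/2$ survives a rejection. It also survived the earlier ones, because $u$ only decreases. So while $u>h^\star+\Delta$, the set $E$ contains $\{z'\in\mathcal D:h(z')\le h^\star+\Delta/2\}$. This set contains a homothetic copy of $\mathcal D$ with ratio $\Delta/(8\beta+2V)$, whose volume is not negligible. The claim follows, and the last $\Delta$ is below $2\delta_0$.

*Number of tests.* Each acceptance lowers $u$ by at least $\tau\Delta/4$. Hence there are at most $8/\tau$ acceptances for each $\Delta$.

For nonempty convex sets $E'\subseteq E\subseteq\mathcal D$ and a unit vector $e$,

$$\langle e,s(E)-s(E')\rangle=\mathbb E\big[(\sigma_E(Z)-\sigma_{E'}(Z))\langle e,Z\rangle\big].$$

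The first factor lies between 0 and $R|Z|$. Split the expectation according to whether $\langle e,Z\rangle$ exceeds a large multiple of $\sqrt\lambda$. This gives

$$|s(E)-s(E')|\le O(\sqrt\lambda)\,\big(w(E)-w(E')\big)+1.\tag{8}$$

A rejection removes all points of $E$ within distance $1/(2\tau)=5\sqrt d$ of $z$. Unless the loop ends, the Steiner point therefore moves by at least $5\sqrt d-1$. Summing (8) shows that there are $\tilde O(W/\sqrt d)=\tilde O(\sqrt d)$ rejections. It also shows that the path of $z$ has total length $\tilde O(d)$.

*Refreshes.* The two refresh rules fire $\tilde O(\sqrt d/d^{1/10})$ and $\tilde O(d/d^{3/5})$ times. Both counts are $\tilde O(d^{2/5})$.

Each acceptance adds at most $\frac12+\tau d^{3/5}$ to the prediction error. Since $j<d^{1/10}$,

$$|y-\bar y|\le\frac j2+(j+1)\tau d^{3/5}\le d^{1/5}.\qquad∎$$

### B.6 Proof of Theorem 2

The initial objects form a frame at level 1. We show that each stage produces a frame at level $\Gamma/2$. Take $\delta_0=1/(64C_1^2)$.

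Property (F2) is Lemma 6, and (F3) is part 3 of Lemma 5.

For (F1), let $x^\circ=\frac34x^\star+\frac14c\in\mathcal D$. Then $f(x^\circ)\le f^\star+\Gamma/4$. By Lemma 7 and (7),

$$f(c')\le f(x^\circ)+(V+2\delta_0)/\beta\le f^\star+\Gamma/2 .$$

For (F4), let $\vartheta=\nabla\phi(c')$ and $D=-\vartheta^\top(x^\circ-c')$. Suppose that $D\ge4V$. By Lemma 5, $\|\Sigma^{-1/2}(x^\circ-c')\|\le C_1D$.

Move from $c'$ toward $x^\circ$ by the fraction $\eta=1/(4C_1^2D)$. By convexity, $\beta f$ increases by at most $\eta\beta\Gamma/4=2\eta V\le\eta D/2$. By (T3), the total change in $h$ is at most

$$-\frac{\eta D}2+\eta^2C_1^2D^2=-\frac1{16C_1^2}<-2\delta_0 .$$

This contradicts Lemma 7, so $D<4V$.

Since $x^\star=\frac43x^\circ-\frac13c$, part 1 of Lemma 5 gives

$$\vartheta^\top(x^\star-c')\ge-\tfrac{16}3V-\tfrac d3\ge-6V .$$

Thus $x^\star\in\mathcal C_{6V}$. The $\|\cdot\|$-ball of radius $\Gamma^2/4$ about $c'$ lies in $Q'$. By its symmetry and part 1, it lies in $\mathcal C_d$. Finally, (6) and part 2 give

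$$\mathcal C_{6V}\subseteq P'\subseteq\mathcal C_{18V}.$$

So $P'$ contains the required points, and its width in the new norm is $O(\chi V\ln^2d)$. This proves (F4), with one value $W=d\cdot\text{polylog}$ for all stages. After at most $2\lambda$ stages, (F1) gives $f(c)\le f^\star+\epsilon$.

It remains to count communication. In one stage, the exchanges with all workers have the following cost per worker.

| Operation | Downlink bits | Uplink bits | Queries |
|---|---|---|---|
| Matrices $\Xi$ | $\tilde O(md)=\tilde O(d^{7/5})$ | $\tilde O(1)$ | 0 |
| Refreshes | $\tilde O(d^{7/5})$ | $\tilde O(d^{2/5})$ | 0 |
| Tests | $\tilde O(m\sqrt d)=\tilde O(d^{9/10})$ | $\tilde O(\sqrt d)$ | $\tilde O(\sqrt d)$ |
| Tangent | $\tilde O(d)$ | $\tilde O(d)$ | 1 |

All other operations consist of poly many evaluations by flagged or sampled workers. The number and precision of these evaluations depend on $\zeta$ only through $\ln(1/\zeta)$.

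Choose $\zeta=(d\lambda)^{-C}$ with $C$ large enough. By Lemma 1 and Markov's inequality, the flagged workers then account for at most $n$ bits and queries in total, with high probability. The sampled workers account for poly many.

The total failure probability is below $1/3$. We stop the algorithm if it would exceed the stated budgets, so these hold in the worst case. Every query point is computed from received messages, so BRONZE belongs to $\mathcal A_{\rm srv}$. This proves Theorem 2. ∎
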